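# The Masking Threshold of Independent Subnet Training under the Error Bound Is Θ(μ²/L²)

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subnet training (IST) evaluates gradients at randomly masked copies of a model. The convergence theorem of Yuan et al. treats $L$-smooth losses with error-bound constant $\mu$, and it requires the mask variance $\omega$ to be below $\mu^2/(10L^2)$. For strongly convex losses a variance of order $\mu/L$ is known to be admissible, so the square could be an artifact of the proof.

We strengthen the theorem and show that the square is necessary. With step size $\eta$, the same recursion converges geometrically to a smaller error region when $\omega\lesssim\eta\mu^2/L$, with no assumption of bounded gradients or bounded masking bias. Once $\omega$ exceeds this value by a constant factor, the recursion can diverge geometrically, even on a Polyak–Łojasiewicz loss with exact gradients.

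The same threshold governs every masked method whose query budget is independent of the dimension. Let $q$ be the drop probability and let $D$ bound the norm of the minimizer. The minimax squared gradient norm is $\Theta(L^2D^2q)$ for $q\lesssim\mu^2/L^2$ and $\Theta(L^2D^2\sqrt q)$ for $q\gtrsim\mu^2/L^2$. It therefore jumps by a factor of order $L/\mu$ while $q$ changes by a constant factor.

## 1 Introduction

A worker with little memory or a slow network link may be unable to hold or exchange a whole model. One remedy is to give it a random part of the model and to redraw that part during training. The savings grow with the fraction of parameters that is dropped, so it matters how large this fraction can be.

**Independent subnet training.** Yuan et al. [1] introduced IST and analyzed it as stochastic gradient descent (SGD) with compressed iterates. Write $\kappa=L/\mu$. Their theorem allows nonconvex losses, but only masks of variance $O(\kappa^{-2})$. Shulgin and Richtárik [4] single out this requirement as a main limitation of the theory. Under strong convexity, variance of order $\kappa^{-1}$ is admissible [2, 3]. To our knowledge, it was not known which order is correct for the losses of [1], or whether another algorithm could avoid the restriction.

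**Contributions.** We settle both questions up to absolute constants.

- We prove geometric convergence for the recursion of [1], under fewer assumptions, for a wider range of masks, and with a smaller error region (Theorem 1).
- We show that this range has the optimal order at every step size for which the theorem applies, and that no other constant step size helps (Theorem 2).
- We show that nonconvexity alone is not the cause. The restricted secant inequality already restores the order $\kappa^{-1}$ (Proposition 1).
- We prove that the best accuracy of arbitrary masked methods has a phase transition at the same threshold (Theorems 3 and 4).

The table shows the worst-case squared gradient norm in the long run, with exact gradients. Here $c$ and $C$ are absolute constants.

| | $q\le c\kappa^{-2}$ | $q\ge C\kappa^{-2}$ |
|---|---|---|
| Recursion of [1], best constant step size | $\Theta(L^2D^2q)$ | unbounded |
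| Best masked method, dimension-free budget | $\Theta(L^2D^2q)$ | $\Theta(L^2D^2\sqrt q)$ |

## 2 Training with Masked Iterates

### 2.1 Methodology

**Notation.** We minimize $\ell=\frac1n\sum_{i=1}^n\ell_i$ over $\mathbb R^p$. Let $w^\star$ be a global minimizer, $\ell^\star=\ell(w^\star)$, and $\Delta_0=\ell(w_0)-\ell^\star$. For a keep probability $\xi\in(0,1)$, put $q=1-\xi$ and $\omega=q/\xi$.

**Constructing masks.** A mask is a random diagonal matrix $S$ whose $j$th entry is $1/\xi_j$ with probability $\xi_j\ge\xi$, and $0$ otherwise. Computing coordinate by coordinate gives

$$\mathbb E S=I,\qquad \mathbb E\|Sw-w\|^2\le\omega\|w\|^2,\qquad \mathbb E\|Sw\|^2\le\|w\|^2/\xi,\qquad \|S\|\le 1/\xi. \tag{1}$$

Our upper bounds use only (1). They therefore allow the correlated entries produced by dropping neurons, as well as coordinates that are always kept. Our lower bounds use *Bernoulli masks*, which have independent entries and $\xi_j=\xi$.

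**Training.** The recursion of [1] is

$$z_t=S_tw_t,\qquad w_{t+1}=z_t-\eta\nabla\ell_{i_t}(z_t). \tag{2}$$

The masks $S_t$ are copies of $S$, the indices $i_t$ are uniform on $\{1,\dots,n\}$, and all are independent.

**Assumption 1 (Smoothness).** The gradient $\nabla\ell$ is $L$-Lipschitz.

**Assumption 2 (Error bound).** $\|\nabla\ell(w)\|\ge\mu\|w-w^\star\|$ for all $w$.

**Assumption 3 (Stochastic gradients).** $\mathbb E_i\|\nabla\ell_i(w)\|^2\le M+M_f\|\nabla\ell(w)\|^2$ for all $w$, where $M\ge0$ and $M_f\ge1$.

All our hard instances also satisfy the Polyak–Łojasiewicz inequality

$$\|\nabla\ell(w)\|^2\ge2\mu\,(\ell(w)-\ell^\star). \tag{PL}$$

### 2.2 Additional Considerations

**The earlier guarantee.** Theorem 1 of [1] takes $L$ to be the largest smoothness constant of the $\ell_i$, sets $\eta=1/(2L)$, and requires $\omega<1/(10\kappa^2)$. It also assumes that $\ell$ is $Q$-Lipschitz and that masking biases the gradient by at most $B$. Its conclusion is

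$$\min_{t\le T}\mathbb E\|\nabla\ell(w_t)\|^2\le\frac1{\alpha'}\left(\frac{\Delta_0}{T+1}+\frac{BQ}{2L}+\frac{5L\omega}{2}\|w^\star\|^2+\frac M{4L}\right),\qquad \alpha'=\frac{1-M_f/2}{2L}-\frac{5\omega L}{2\mu^2}. \tag{3}$$

**Why the extra assumptions must go.** Assumption 2 makes the gradient unbounded, so it cannot hold on all of $\mathbb R^p$ together with $Q$-Lipschitz continuity. By Jensen's inequality, it also excludes the range $M_f<1$ used in the proof in [1]. We therefore compare with (3) at $M_f=1$, the most favorable admissible value.

## 3 Convergence Guarantees and Their Limits

### 3.1 The threshold of the recursion

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\eta\le1/(LM_f)$. Suppose that*

$$\beta:=\frac{(1+3\eta L)L\omega}{\eta}<\mu^2 .$$

*Define*

$$\sigma=\frac{\sqrt\beta}{\mu},\qquad \alpha=\frac{\eta(1-\sigma)}2,\qquad \nu=\frac{2\alpha\mu^2}{L},\qquad \Phi=\frac{\beta\|w^\star\|^2}{(1-\sigma)^2}+\frac{\eta LM}{1-\sigma}.$$

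*Then, for every $T\ge0$ and $\tau\in[0,1)$, recursion (2) satisfies*

$$\min_{t\le T}\mathbb E\|\nabla\ell(w_t)\|^2\le\frac1{1-\tau}\left(\frac{(1-\tau\nu)^{T/2}\Delta_0}{\alpha(T+1)}+\Phi\right),\qquad \mathbb E\,\ell(w_T)-\ell^\star\le(1-\nu)^T\Delta_0+\frac{L\Phi}{2\mu^2}.$$

The condition on $\beta$ holds whenever $\omega<\eta\mu^2/(4L)$. At $\eta=1/(2L)$ it reads $\omega<1/(5\kappa^2)$. At that step size and $M_f=1$, the error region of (3) is

$$\frac{2BQ+10L^2\omega\|w^\star\|^2+M}{1-2\sigma^2}.$$

Since $2(1-\sigma)^2\ge1-2\sigma^2$, this is at least $\Phi$ even after the term $2BQ$ is deleted.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\ge4\mu>0$ and $\eta>0$, and suppose that*

$$\omega\ge C\min\{\eta,2/L\}\,\mu^2/L .$$

*Then there are a dimension $p$, a starting point $w_0$, and a loss with $w^\star=0$ satisfying Assumptions 1–2 and (PL), such that (2) with Bernoulli masks and exact gradients obeys*

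$$\mathbb E\|\nabla\ell(w_t)\|^2\ge c\,(1+\delta)^t\qquad\text{for all }t,$$

*where $c,\delta>0$ do not depend on $t$.*

In this example $M=0$ and $w^\star=0$, so both sources of error in Theorem 1 are absent. The loss is a valley with a shallow floor and rippled walls. A dropped coordinate lands high on a wall and slides back. As it slides, the ripples push the other coordinates *up* the valley. The push has relative size $\sqrt{Lq/\eta}$, which overcomes a slope of order $\mu$ once $q\gtrsim\eta\mu^2/L$.

In the hierarchy of Karimi et al. [10], the condition just above the error bound is the restricted secant inequality. It already rules out this mechanism.

**Proposition 1.** *Let Assumptions 1 and 3 hold, and suppose that $\langle\nabla\ell(w),w-w^\star\rangle\ge\mu\|w-w^\star\|^2$ for all $w$. If $0<\eta\le1/(LM_f)$ and $\omega\le\eta\mu/4$, then (2) satisfies*

$$\mathbb E\|w_T-w^\star\|^2\le2\left(1-\frac{\eta\mu}2\right)^T\|w_0-w^\star\|^2+\frac{8\omega\|w^\star\|^2}{\eta\mu}+\frac{4\eta M}{\mu}.$$

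The quadratic example at the start of Appendix B shows that the order $\eta\mu$ is optimal here.

### 3.2 The threshold for arbitrary masked methods

A different update can avoid divergence. We keep the dropped weights on the server, use only the active coordinates of the gradient, and add weight decay:

$$w_0=0,\qquad w_{t+1}=w_t-\eta\big(S_t\nabla\ell_{i_t}(S_tw_t)+\lambda w_t\big),\qquad\lambda=2L\sqrt q/\xi. \tag{4}$$

Without the decay term, this is the double-sketched method of Demidovich et al. [5].

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $\|w^\star\|\le D$ with $D>0$. Put $\Sigma=3L\xi^{-3}(M+4M_fL^2D^2)$ and $\eta=\sqrt{LD^2/(2\Sigma T)}$. Let $\hat w$ be drawn uniformly from the iterates $w_0,\dots,w_{T-1}$ of (4). Then, for every $\xi\in(0,1)$,*

$$\mathbb E\|\nabla\ell(\hat w)\|^2\le8\sqrt{2LD^2\Sigma/T}+36L^2D^2\sqrt q .$$

*If Assumption 2 also holds and $q\le1/(49\kappa^2)$, the last term can be replaced by $76L^2D^2q$.*

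The change from $q$ to $\sqrt q$ is unavoidable. A *masked method with budget $T$* is a randomized algorithm that operates as follows.

- It receives $T$ independent Bernoulli masks.
- It makes at most $T$ adaptive queries. Each query must vanish on the coordinates dropped by one of the masks, and returns the exact value and the full gradient of $\ell$.
- It outputs any point $\hat w\in\mathbb R^p$, which may be dense.

This definition allows parallel workers, local steps with a reused mask, momentum, and arbitrary computation on the server.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $T\ge1$ and $p\ge Cq^{-5/4}\log(2T)$. For every masked method with budget $T$, there is a loss satisfying Assumptions 1–2, (PL) and $\|w^\star\|\le D$ such that*

$$\mathbb E\|\nabla\ell(\hat w)\|^2\ge cL^2D^2q .$$

*If $q\ge C\kappa^{-2}$, the loss can be chosen so that*

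$$\mathbb E\|\nabla\ell(\hat w)\|^2\ge cL^2D^2\sqrt q\qquad\text{and}\qquad\mathbb E\,\ell(\hat w)-\ell^\star\ge cLD^2 .$$

Since $\ell(0)-\ell^\star\le LD^2/2$, above the threshold no such method improves the worst-case loss gap of the zero model by more than a constant factor.

Define the minimax error

$$\mathcal E=\inf_T\ \sup_p\ \inf_{\text{method}}\ \sup_\ell\ \mathbb E\|\nabla\ell(\hat w)\|^2,$$

where $\ell$ ranges over the losses satisfying Assumptions 1–2 and $\|w^\star\|\le D$. Theorems 3 and 4 give the following.

**Corollary 1.** *For $\kappa\ge2$, with absolute implied constants,*

$$\mathcal E=\begin{cases}\Theta(L^2D^2q),& q\le\kappa^{-2}/49,\\ \Theta(L^2D^2\sqrt q),& q\ge C\kappa^{-2}.\end{cases}$$

## 4 Related work

Recursion (2) with exact gradients is due to Khaled and Richtárik [2]. They proved linear convergence to a neighborhood for strongly convex losses and $\omega=O(1/\kappa)$. Chraibi et al. [3] improved the condition to $\omega<1/(2\kappa)$ and extended the analysis to contractive fixed-point maps. Their variance-reduced method removes the neighborhood for every $\omega$. However, it evaluates gradients at dense points, so it is not a masked method.

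Shulgin and Richtárik [4] analyze IST at arbitrary sparsity, mainly for quadratics, and identify an irreducible bias of the method. Liao and Kyrillidis [6] treat overparameterized shallow networks. Our lower bounds concern the general loss class of [1], and Theorem 4 is not tied to a particular algorithm.

For smooth nonconvex losses, Mohtashami et al. [7] give guarantees that depend on the alignment between masked and unmasked gradients. The bounds of Zhou et al. [8] involve the norms of the iterates. Demidovich et al. [5] and Deng et al. [9] prove stationarity for the loss averaged over masks, and [9] transfers this to $\ell$ with an error that depends on the norm of the output. The proof of Theorem 3 follows these last two works and uses weight decay to control that norm. Its role here is to show that Theorem 4 is tight.

Several tools are borrowed. Handling a biased gradient by polarization is standard [11], as is telescoping with geometric weights [12]. Theorem 4 hides a random direction in high dimension, as in the oracle lower bounds of [13, 14]. The example in Theorem 2 is inspired by ratchets in statistical physics, which turn nonequilibrium noise into directed motion [15].

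## 5 Conclusion

Under the error bound, the drop probability $\Theta(\kappa^{-2})$ separates two regimes. Below it, the recursion of [1] with exact gradients and step size $1/(2L)$ reaches the minimax error, up to a constant factor, at a geometric rate. Above it, that recursion can diverge, and every masked method with a dimension-free budget loses a factor $q^{-1/2}$.

We have not determined the constant in the threshold, or the minimax error inside the constant-factor window around it. Our hard losses are also synthetic. They show that explaining the success of IST at large drop rates requires properties of neural networks beyond smoothness, the error bound and (PL).

## A Proof of the Convergence Guarantees

Auxiliary notation is local to each appendix.

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 3, if $\eta LM_f\le1$, then*

$$\mathbb E[\ell(w_{t+1})\mid w_t]\le\ell(w_t)-\tfrac\eta2\left(\|\nabla\ell(w_t)\|^2-\beta\|w_t\|^2-\eta LM\right).$$

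*Proof.* Condition on $w_t$, and write $e=z_t-w_t$, $g=\nabla\ell(w_t)$ and $h=\nabla\ell(z_t)$. Apply smoothness to the increment $e-\eta\nabla\ell_{i_t}(z_t)$. Using $\mathbb Ee=0$, Assumption 3 and $\eta LM_f\le1$, we get

$$\mathbb E\,\ell(w_{t+1})\le\ell(w_t)+\tfrac L2\mathbb E\|e\|^2+\tfrac{L\eta^2M}2+\tfrac\eta2\,\mathbb E\left[\|h\|^2-2\langle g+Le,h\rangle\right].$$

The bracket equals $\|h-g-Le\|^2-\|g+Le\|^2$. The first term is at most $4L^2\|e\|^2$. The second has mean $\|g\|^2+L^2\mathbb E\|e\|^2$. The claim now follows from $\mathbb E\|e\|^2\le\omega\|w_t\|^2$. ∎

By convexity of the squared norm and Assumption 2,

$$\beta\|w\|^2\le\frac{\beta\|w^\star\|^2}{1-\sigma}+\frac{\beta\|w-w^\star\|^2}{\sigma}\le\frac{\beta\|w^\star\|^2}{1-\sigma}+\sigma\|\nabla\ell(w)\|^2 .$$

Let $\Delta_t=\mathbb E\,\ell(w_t)-\ell^\star$ and $G_t=\mathbb E\|\nabla\ell(w_t)\|^2$. Lemma 1 gives

$$\Delta_{t+1}\le\Delta_t-\alpha G_t+\alpha\Phi .$$

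Also, $\ell(w)-\ell^\star\le\frac L2\|w-w^\star\|^2\le\frac L{2\mu^2}\|\nabla\ell(w)\|^2$, so $\alpha G_t\ge\nu\Delta_t$. Since $0<\nu\le1$, unrolling proves the bound on $\Delta_T$.

For the gradient bound, put $r=1-\tau\nu$. Then $(1-\tau)\alpha G_t\le r\Delta_t-\Delta_{t+1}+\alpha\Phi$. Multiplying by $r^{-(t+1)}$ and summing over $0\le t\le T$ gives

$$(1-\tau)\min_{t\le T}G_t\le\frac{\Delta_0}{\alpha W}+\Phi,\qquad W=\sum_{t=0}^Tr^{-(t+1)}.$$

By the AM–GM inequality, $W\ge(T+1)r^{-T/2}$. ∎

### A.2 Proof of Proposition 1

Let $V(w)=\|w-w^\star\|^2+\frac2L(\ell(w)-\ell^\star)$, so that $\|w-w^\star\|^2\le V(w)\le2\|w-w^\star\|^2$. With $h=\nabla\ell(z_t)$, smoothness and Assumption 3 give

$$\begin{aligned}\mathbb E_{i_t}V(w_{t+1})&\le V(z_t)-2\eta\langle h,z_t-w^\star\rangle-\tfrac{2\eta}L\|h\|^2+2\eta^2(M+M_f\|h\|^2)\\&\le V(z_t)-2\eta\mu\|z_t-w^\star\|^2+2\eta^2M .\end{aligned}$$

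Given $w_t$, we have $\mathbb E\|z_t-w^\star\|^2\ge\|w_t-w^\star\|^2$. Since $V$ is $4$-smooth, we also have

$$\mathbb EV(z_t)\le V(w_t)+2\omega\|w_t\|^2\le V(w_t)+\eta\mu\|w_t-w^\star\|^2+4\omega\|w^\star\|^2 .$$

Hence $\mathbb EV(w_{t+1})\le(1-\eta\mu/2)\,\mathbb EV(w_t)+4\omega\|w^\star\|^2+2\eta^2M$. Unrolling finishes the proof. ∎

### A.3 Proof of Theorem 3

Let $F(w)=\mathbb E\,\ell(Sw)+\frac\lambda2\|w\|^2$ and $\zeta=\sqrt q/\xi$, so that $\lambda=2L\zeta$. For any random vector $X$, pairing with a unit vector and using (1) gives $\|\mathbb E[SX]\|\le(\mathbb E\|X\|^2/\xi)^{1/2}$. It follows that $w\mapsto\mathbb E\,\ell(Sw)$ is $(L/\xi)$-smooth, that $F$ is $(3L/\xi)$-smooth, and that

$$\|\nabla F(w)-\nabla\ell(w)\|=\big\|\mathbb E[S(\nabla\ell(Sw)-\nabla\ell(w))]+\lambda w\big\|\le3L\zeta\|w\|. \tag{5}$$

The direction in (4) is an unbiased estimate of $\nabla F(w_t)$. Since $\|\nabla\ell\|^2\le2L(\ell-\ell^\star)$, its second moment at $w$ is at most

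$$\frac2{\xi^2}\Big(M+2LM_f\big(\mathbb E\,\ell(Sw)-\ell^\star\big)\Big)+2\lambda^2\|w\|^2\le\frac{2M}{\xi^2}+\frac{8LM_f}{\xi^2}\big(F(w)-\ell^\star\big).$$

Put $V_t=\mathbb EF(w_t)-\ell^\star\ge0$. Whenever $V_t\le LD^2$, smoothness of $F$ gives

$$V_{t+1}\le V_t-\eta\,\mathbb E\|\nabla F(w_t)\|^2+\eta^2\Sigma .$$

We have $V_0\le LD^2/2$ and $T\eta^2\Sigma=LD^2/2$. By induction, $V_t\le LD^2$ for all $t\le T$. Summing the last display, and using $F(w)-\ell^\star\ge\frac\lambda2\|w\|^2$, we obtain

$$\mathbb E\|\nabla F(\hat w)\|^2\le e_T:=\sqrt{2LD^2\Sigma/T},\qquad\mathbb E\|\hat w\|^2\le D^2/\zeta .$$

If $\xi\ge1/2$, then (5) gives $\mathbb E\|\nabla\ell(\hat w)\|^2\le2e_T+18L^2D^2\zeta\le2e_T+36L^2D^2\sqrt q$.

If $\xi<1/2$, then $\|\nabla F(w)-\nabla F(0)\|\ge(\lambda-L/\xi)\|w\|\ge\frac45L\|w\|$. Also, $\nabla F(0)=\nabla\ell(0)$ has norm at most $LD$. Thus

$$\|\nabla\ell(w)\|\le LD+L\|w\|\le\tfrac94LD+\tfrac54\|\nabla F(w)\| .$$

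Squaring gives the claim, because $81/8\le36\sqrt q$.

Finally, let Assumption 2 hold and $q\le1/(49\kappa^2)$. Then $\xi\ge48/49$ and $3\kappa\zeta\le1/2$. Substituting $\|w\|\le D+\|\nabla\ell(w)\|/\mu$ in (5) gives $\|\nabla\ell(w)\|\le2\|\nabla F(w)\|+6L\zeta D$. Hence

$$\mathbb E\|\nabla\ell(\hat w)\|^2\le8e_T+72L^2D^2\zeta^2\le8e_T+76L^2D^2q.\qquad∎$$

## B Proof of Divergence (Theorem 2)

### B.1 Reduction and parameters

For $\ell(w)=bw^2/2$ on $\mathbb R$, recursion (2) gives $\mathbb Ew_{t+1}^2=(1-\eta b)^2(1+\omega)\,\mathbb Ew_t^2$. If $\eta\ge2/L$, take $b=L$. Otherwise $\eta\mu\le1/2$. If moreover $\omega\ge8\eta\mu$, take $b=\mu$ and use $(1-x)^2(1+8x)>1$ for $0<x\le1/2$. It remains to treat

$$\eta<2/L,\qquad C\eta\mu^2/L\le\omega<8\eta\mu .$$

Let $\gamma\in(0,1/2]$ be a sufficiently small absolute constant. Set

$$C=256\gamma^{-5},\qquad\lambda=\gamma L/2,\qquad a=\eta\lambda,\qquad\rho=\sqrt{q/a},\qquad m=\gamma^2\rho,\qquad k=\gamma/\rho .$$

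In the remaining case $\kappa>C/8$ and $\omega\le1$, so $\omega/2\le q\le\omega$. Therefore $\rho^2\le16/(\gamma\kappa)\le\gamma^4$, and $(\lambda m/8)^2=\gamma^5Lq/(128\eta)\ge\mu^2$. In summary,

$$a\le\gamma,\qquad\rho\le\gamma^2,\qquad q=a\rho^2,\qquad\lambda m/8\ge\mu. \tag{6}$$

In this appendix, norms and gradients refer to the inner product $\langle w,w'\rangle=\frac1p\sum_jw_jw_j'$, so that $\|\mathbf 1\|=1$. We construct a function $f$ in this geometry and take $\ell=pf$. The Euclidean gradient of $\ell$ equals the gradient of $f$. The two functions have the same constants in Assumptions 1–2 and (PL).

### B.2 The loss

**Lemma 2.** *For each $\varepsilon\in(0,1/4]$ there is a smooth function $\phi(x,\theta)$ with the following properties. It is $2\pi$-periodic in $\theta$, it vanishes for $x\notin[0,1/2]$, and $|\phi|,|\partial_x\phi|,|\partial_\theta\phi|\le\varepsilon$. Moreover, with $v(x,\theta)=1-x-\partial_x\phi(x,\theta)$,*

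$$\Gamma(\theta):=-\int_0^{1/2}\frac{\partial_\theta\phi(x,\theta)}{v(x,\theta)}\,dx\ \ge\ \Gamma_0>0\qquad\text{for all }\theta .$$

*Proof.* Take a nonzero $A\in C_c^\infty((0,1/2))$ with $0\le A\le\varepsilon/2$, and put $\phi=K^{-1}A(x)\cos(Kx-\theta)$. The three bounds hold for large $K$. Uniformly in $\theta$,

$$K\Gamma(\theta)=\int_0^{1/2}\Psi(x,Kx-\theta)\,dx+O(1/K),\qquad\Psi(x,\vartheta)=\frac{-A(x)\sin\vartheta}{1-x+A(x)\sin\vartheta}.$$

Cut the domain into intervals of length $2\pi/K$ and one shorter remainder, and freeze the first argument of $\Psi$ on each interval. This replaces $\Psi$ by its average over $\vartheta$, with total error $O(1/K)$. Pairing $\vartheta$ with $-\vartheta$ shows that this average is

$$\frac1{2\pi}\int_0^{2\pi}\frac{A(x)^2\sin^2\vartheta}{(1-x)^2-A(x)^2\sin^2\vartheta}\,d\vartheta .$$

Its integral over $x$ is positive and independent of $K$. Any sufficiently large $K$ works. ∎

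Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,5]$ and $0$ on $[6,\infty)$. For $u\in\mathbb R^p$, define

$$N(u)=\|u-\mathbf 1\|^2,\qquad H(u,\theta)=\chi\!\left(\frac{N(u)}{\rho^2}\right)\frac1p\sum_j\phi(u_j,\theta).$$

For $w\in\mathbb R^p$, let $s=\bar w:=\langle w,\mathbf 1\rangle$ be its mean and let $y=w-s\mathbf 1$. Define

$$P(w)=\begin{cases}s^2H(w/s,\;k\log s),&s>0,\\0,&s\le0,\end{cases}\qquad\qquad f(w)=\lambda\left(\tfrac12\|y\|^2+\tfrac m2s^2+P(w)\right).$$

The number $\varepsilon$ is fixed in the next proof in terms of $\chi$ alone. From here on, $O(\cdot)$ hides constants that depend only on $\chi$ and $\phi$. In particular, they do not depend on $\gamma$, $a$, $\rho$, $p$ or $t$.

**Lemma 3.** *For a suitable absolute $\varepsilon$ and all small $\gamma$, we have $\|\nabla P(w)\|\le\|y\|/2$, and $f$ satisfies Assumptions 1–2 and (PL) with minimizer $0$.*

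*Proof.* The fraction of indices with $u_j\in[0,1/2]$ is at most $4N$. The factor $\chi(N/\rho^2)$ has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. On its support we have $N\le6\rho^2$, hence $\|u\|\le2$ and $k\sqrt N\le3$. The product rule gives

$$|H|,\ |\partial_\theta H|\le4\varepsilon N,\qquad\|\nabla_uH\|\le c_1\varepsilon\sqrt N,$$

$$|\partial_\theta^2H|=O(\rho^2),\qquad\|\partial_\theta\nabla_uH\|=O(\rho),\qquad\|\nabla_u^2H\|=O(1),$$

where $c_1$ depends only on $\chi$.

Let $s>0$, $u=w/s$ and $\theta=k\log s$. In a direction $h$, the derivatives of $u$ and $\theta$ are $(h-\bar hu)/s$ and $k\bar h/s$. Hence

$$\nabla P(w)=s\,\mathcal G(u,\theta),\qquad\mathcal G=\nabla_uH+\big(2H-\langle\nabla_uH,u\rangle+k\,\partial_\theta H\big)\mathbf 1. \tag{7}$$

Thus $\|\mathcal G\|\le c_2\varepsilon\sqrt N$, where $c_2$ depends only on $\chi$. Fix $\varepsilon=\min\{1/16,1/(2c_2)\}$. Since $s^2N=\|y\|^2$, we obtain $|P|\le\|y\|^2/4$ and $\|\nabla P\|\le\|y\|/2$.

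Differentiating (7) gives

$$\nabla^2P(w)h=\bar h\,\mathcal G+D_u\mathcal G\,[h-\bar hu]+k\bar h\,\partial_\theta\mathcal G .$$

The bounds above give $\|D_u\mathcal G\|=O(1+k\rho)=O(1)$ and $k\|\partial_\theta\mathcal G\|=O(k\rho+k^2\rho^2)=O(1)$. Therefore $\|\nabla^2P\|=O(1)$.

The function $P$ is supported in the cone $\|y\|\le\sqrt6\rho s$, so it is smooth away from the origin. The bounds on $|P|$ and $\|\nabla P\|$ make it $C^1$ at the origin. Hence $f$ is $O(\lambda)$-smooth, and it is $L$-smooth for small $\gamma$.

Finally, $\nabla f=\lambda(y+ms\mathbf 1+\nabla P)$ and $y\perp\mathbf 1$. It follows that

$$\|\nabla f\|^2\ge\tfrac{\lambda^2}4\big(\|y\|^2+m^2s^2\big),\qquad0\le f\le\lambda\big(\|y\|^2+ms^2\big).$$

As $m\le1$, these give $\|\nabla f\|\ge\frac{\lambda m}2\|w\|$ and $\|\nabla f\|^2\ge\frac{\lambda m}4f$. Now apply (6). ∎

### B.3 The dynamics

Start at $w_0=\mathbf 1$. Write $s_t=\bar z_t$, $u_t=z_t/s_t$, $\theta_t=k\log s_t$, and $J=\lceil2/a\rceil$.

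The *age* of a coordinate at time $t$ is the number of steps since it was last dropped. It is $0$ if $S_t$ drops the coordinate, and infinite if the coordinate has never been dropped. Let $\pi_{t,i}$ be the fraction of coordinates of age $i$. Call $S_t$ *good* if the following conditions hold.

- **(G1)** $|s_t-\bar w_t|\le q\bar w_t$.
- **(G2)** $\|z_t-\bar w_t\mathbf 1\|^2\le\|w_t-\bar w_t\mathbf 1\|^2+\frac32\omega\|w_t\|^2$.
- **(G3)** $|\pi_{t,0}-q|\le\gamma q$, and $|\pi_{t,i}-\xi\pi_{t-1,i-1}|\le q^2$ for $1\le i\le\min\{t,J\}$.

**Lemma 4.** *If $S_0,\dots,S_t$ are good, then*

$$s_t>0,\qquad\|u_t-\mathbf 1\|_\infty\le1,\qquad N(u_t)\le4\rho^2. \tag{8}$$

*Moreover, $\bar w_{t+1}\ge s_t/2$ and $\|w_{t+1}\|_\infty\le3\bar w_{t+1}$.*

*Proof.* At $t=0$, each $u_{0,j}$ is $0$ or $1+O(q)$, and $N(u_0)=O(q)=O(a\rho^2)$. So (8) holds.

Assume (8) at time $t$. The cutoff $\chi$ equals $1$ near $u_t$, and (7) gives

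$$w_{t+1,j}/s_t=u_{t,j}+a\,v(u_{t,j},\theta_t)+O(a\rho), \tag{9}$$

$$\bar w_{t+1}/s_t=1-a\big[m+k\,\partial_\theta H(u_t,\theta_t)+O(\rho^2)\big]=1+O(a\rho). \tag{10}$$

In (10) we used $H=O(\rho^2)$ and $\langle\nabla_uH,u_t-\mathbf 1\rangle=O(\rho^2)$. Since $|\partial_x\phi(x,\theta)|\le|x-1|/2$ for all $x$, we also have

$$|x+av(x,\theta)-1|\le(1-a/2)\,|x-1|. \tag{11}$$

The claims about $w_{t+1}$ follow from (9)–(11).

Now let $S_{t+1}$ be good. By (G1) and (10), $s_{t+1}/s_t=1+O(a\rho)$. Also, $1/\xi=1+O(a\rho^2)$. A dropped coordinate has $u_{t+1,j}=0$. A kept coordinate has

$$u_{t+1,j}=u_{t,j}+a\,v(u_{t,j},\theta_t)+O(a\rho), \tag{12}$$

and so $|u_{t+1,j}-1|\le1-a/2+O(a\rho)\le1$.

Because $\|\nabla P\|\le\|y\|/2$, the gradient step multiplies the norm of the component orthogonal to $\mathbf 1$ by at most $1-a/2$. In addition, $\frac32\omega\|w_{t+1}\|^2\le2qs_t^2$ for small $\gamma$. Then (G2) gives

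$$N(u_{t+1})\le(1+O(a\rho))\left[(1-\tfrac a2)^24\rho^2+2a\rho^2\right]=4\rho^2(1+O(a\rho))\left(1-\tfrac a2+\tfrac{a^2}4\right)\le4\rho^2.\qquad∎$$

**Lemma 5.** *If $t\ge J$ and $S_0,\dots,S_{t+1}$ are good, then $s_{t+1}\ge(1+\delta)s_t$, where $\delta=a\gamma\rho\,\Gamma_0/2$.*

*Proof.* We evaluate $\partial_\theta H(u_t,\theta_t)$ by grouping the coordinates by age.

By (11) and (12), a coordinate of age $i\le\infty$ satisfies $|u_{t,j}-1|\le(1-a/2)^i+O(\rho)$. For $i>J$ this is at most $e^{-1}+O(\rho)<1/2$. Such coordinates contribute nothing.

For $i\le J$, we have $\pi_{t,i}\le\pi_{t-i,0}\le2q$. By (G3), each cohort then changes in size by at most $3q^2$ per step. Since $aJ\le3$,

$$\pi_{t,i}=q\big(1+O(\gamma+qJ)\big)=a\rho^2\big(1+O(\gamma)\big).$$

The phase changes by $k\cdot O(a\rho)=O(a\gamma)$ per step. During the last $J$ steps it therefore stays within $O(\gamma)$ of $\theta_t$. Let $U$ solve

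$$U'=v(U,\theta_t),\qquad U(0)=0 .$$

The function $v$ is $O(1)$-Lipschitz in both arguments. Hence, over these steps, (12) is an Euler scheme for $U$ with step $a$ and local error $O(a^2+a\rho+a\gamma)=O(a\gamma)$. By the discrete Gronwall inequality, every coordinate of age $i\le J$ satisfies $u_{t,j}=U(ai)+O(\gamma)$.

Combining these facts and replacing the Riemann sum by an integral, we obtain

$$\begin{aligned}\partial_\theta H(u_t,\theta_t)&=\rho^2\Big[\sum_{i=0}^Ja\,\partial_\theta\phi(U(ai),\theta_t)+O(\gamma)\Big]\\&=\rho^2\Big[\int_0^{a(J+1)}\partial_\theta\phi(U(r),\theta_t)\,dr+O(\gamma)\Big]=\rho^2\big[-\Gamma(\theta_t)+O(\gamma)\big].\end{aligned}$$

The last step substitutes $x=U(r)$. This is valid because $v(x,\theta)\ge(1-x)/2$ on $[0,1]$, so $U$ is increasing and $U(2)>1/2$.

Insert this into (10), and use (G1), $m=\gamma^2\rho$ and $\rho\le\gamma^2$. The result is

$$s_{t+1}/s_t=1+a\gamma\rho\,\big[\Gamma(\theta_t)+O(\gamma)\big],$$

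which is at least $1+\delta$ for small $\gamma$. ∎

**Completing the proof.** Condition on a past in which all masks were good. Then $\bar w_t>0$ and $\|w_t\|_\infty\le3\bar w_t$, by Lemma 4 or by the choice of $w_0$.

After normalizing by $\bar w_t$, each condition in (G1)–(G3) asks an average of $p$ independent bounded variables to deviate from its mean by at most a positive tolerance. For (G2), the mean is $\|w_t-\bar w_t\mathbf 1\|^2+\omega\|w_t\|^2$, and the tolerance is at least $\omega\bar w_t^2/2$. The normalized ranges and tolerances are bounded independently of $p$, $t$ and the past.

By Hoeffding's inequality, $S_t$ fails to be good with conditional probability at most $2(J+3)e^{-c_3p}$, where $c_3>0$ does not depend on $p$ or $t$. Choose $p$ so large that each mask is good with conditional probability at least $1/(1+\delta)$.

Then $S_0,\dots,S_t$ are all good with probability at least $(1+\delta)^{-(t+1)}$. On this event, $s_0\ge1/2$ and $s_{i+1}\ge s_i/2$ for $i<t$. Lemmas 4 and 5 therefore give $\|w_{t+1}\|\ge s_t/2\ge c_4(1+\delta)^{t+1}$, with $c_4>0$ independent of $t$. Hence

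$$\mathbb E\|w_{t+1}\|^2\ge c_4^2(1+\delta)^{t+1},$$

and Assumption 2 finishes the proof. ∎

The same estimate shows that, in high dimension, the growth persists for exponentially many steps with probability close to one.

## C Proof of the Lower Bounds (Theorem 4)

By the Chernoff bound, all $T$ masks drop at least $qp/2$ coordinates, except with probability $Te^{-qp/8}$. The proof uses no other property of the masks. It therefore also covers methods that choose at least $qp/2$ zero coordinates adaptively in each query.

### C.1 The bound of order $q$

Let $b=\frac D{2\sqrt p}\mathbf 1$ and $R=D\sqrt q/4$. A point with at least $qp/2$ zeros lies at distance greater than $R$ from $b$. Define

$$\varphi(x)=x_1(1-\|x\|^2)_+^3,\qquad P(w)=c_0LR^2\varphi\!\left(\frac{w-b}R\right),\qquad\ell_\pm(w)=\frac{3L}8\|w-b\|^2\pm P(w),$$

where the absolute constant $c_0>0$ makes $P$ an $(L/4)$-smooth function.

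Both losses are $L$-smooth and $(L/2)$-strongly convex. Their minimizers lie within distance $R$ of $b$, so they have norm at most $D$. For every $w$,

$$\frac12\sum_\pm\|\nabla\ell_\pm(w)\|^2=\frac{9L^2}{16}\|w-b\|^2+\|\nabla P(w)\|^2\ge\frac12\|\nabla P(b)\|^2=\frac{(c_0LR)^2}2 .$$

The inequality uses $\|\nabla P(b)\|\le\|\nabla P(w)\|+\frac L4\|w-b\|$. With probability at least $1/2$, the method receives the same answers on both losses and returns the same point. One of the two losses therefore has $\mathbb E\|\nabla\ell(\hat w)\|^2\ge(c_0LR)^2/4$.

### C.2 The bound of order $\sqrt q$

The next loss leads a method into a distant basin. The basin has an exit toward the minimizer, but the direction of the exit is visible only from a small region that contains no sparse point.

**Construction.** Let $\epsilon=q^{1/4}/8$, $p_2=\lfloor qp/4\rfloor$ and $p_1=p-p_2$. Write $w=(x,y)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$. For a unit vector $v\in\mathbb R^{p_2}$, put

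$$x_0=\frac{\mathbf 1}{\epsilon\sqrt{p_1}},\qquad d=\|x-x_0\|,\qquad r=\|y-v\| .$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let $\chi(d)=1-\psi(d/(4\epsilon))$. Define three more profiles on $[0,\infty)$ by

$$\begin{aligned}b'(d)&=\min\{2d,\ 2\epsilon,\ (3/\epsilon-d)_+\},& b(0)&=0,\\ h'(r)&=7\min\{r,\ (1-\epsilon-r)_+\},& h(\infty)&=0,\\ k'(r)&=(5\epsilon-|r-1|)_+,& k(\infty)&=0 .\end{aligned}$$

Then $0\le b\le6$, $-25\epsilon^2\le k\le0$, $h\le0$, and $h(0)=-\frac74(1-\epsilon)^2$. Set

$$f_v(x,y)=\tfrac{\epsilon^2}2\|x\|^2+\tfrac12\|y\|^2+h(r)+\psi(r)\big[1+b(d)+\chi(d)k(r)\big].$$

The bracket takes values in $[0,7]$.

**Lemma 6.** *The function $f_v$ is $L_0$-smooth for an absolute constant $L_0$. Its minimizer is $w^\star=(0,\frac78v)$, with value $f_v^\star\in[-2,-\frac12]$. It satisfies Assumption 2 and (PL) with constant $\epsilon^2/36$. Moreover, $\|\nabla f_v\|\ge\epsilon$ wherever $r\ge1/4$.*

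*Proof.* If $g'$ is $\Lambda$-Lipschitz and $g'(0)=0$, then $g(\|\cdot\|)$ is $\Lambda$-smooth. This applies to all five profiles. The value, gradient and smoothness constant of $\chi(d)$ are $O(1)$, $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$. Those of $k(r)$ are $O(\epsilon^2)$, $O(\epsilon)$ and $O(1)$. The product rule now gives $L_0=O(1)$.

For $r\le1/4$,

$$f_v=\tfrac{\epsilon^2}2\|x\|^2+4\|y-\tfrac78v\|^2+\tfrac7{16}+h(0). \tag{13}$$

For $r\ge1/4$, write $G=\|\nabla f_v\|$. Differentiate in the unit directions of $x-x_0$ (when $d>0$) and of $y-v$. Since $\chi'k\ge0$, $\psi'\ge0$ and $\|x_0\|=1/\epsilon$, we get

$$G\ge\epsilon^2d-\epsilon+\psi(r)b'(d), \tag{14}$$

$$G\ge r-1+h'(r)+\psi(r)\chi(d)k'(r). \tag{15}$$

There are three cases.

- If $1/4\le r\le1-2\epsilon$, then (15) gives $G\ge\min\{8r-1,\ 6(1-r)-7\epsilon\}\ge\epsilon$.
- If $r\ge1-2\epsilon$ and $d\le\epsilon$, then $\psi(r)=\chi(d)=1$, and (15) gives $G\ge r-1+k'(r)\ge\epsilon$.
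- If $r\ge1-2\epsilon$ and $d\ge\epsilon$, then $\psi(r)=1$ and (14) gives $G\ge\epsilon$. Indeed, $b'(d)=2\epsilon$ for $d\le2/\epsilon$, and $\epsilon^2d\ge2\epsilon$ otherwise.

Thus $(0,\frac78v)$ is the only critical point of the coercive function $f_v$, and it is the minimizer. Its value is given by (13). On $r\le1/4$, the error bound and (PL) also follow from (13), with constant $\epsilon^2$.

On $r\ge1/4$, inequalities (14), (15) and $G\ge\epsilon$ give $\|x\|\le d+1/\epsilon\le3G/\epsilon^2$ and $r+1\le3G/\epsilon$. Both $\|y\|$ and $\|y-\frac78v\|$ are at most $r+1$. Therefore

$$\|w-w^\star\|\le4G/\epsilon^2,\qquad f_v-f_v^\star\le9G^2/\epsilon^2+7+2\le18G^2/\epsilon^2.\qquad∎$$

**Hiding the direction.** On the open set $\Omega_v=\{d>2\epsilon,\ r>1-\epsilon\}$, the function $f_v$ coincides with

$$f_\circ(x,y)=\tfrac{\epsilon^2}2\|x\|^2+\tfrac12\|y\|^2+1+b(d),$$

which does not depend on $v$. Run the method with answers from $f_\circ$. Independently, draw $v$ uniformly from $\{\pm p_2^{-1/2}\}^{p_2}$.

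A query with at least $qp/2$ zeros has at least $qp/4$ zeros in its $x$ block. Hence $d\ge\sqrt q/(2\epsilon)=32\epsilon$.

For a fixed $y$, the inequality $\|y-v\|\le1-\epsilon$ forces $y\ne0$ and $\langle v,y/\|y\|\rangle^2\ge1-(1-\epsilon)^2\ge\epsilon$. By Hoeffding's inequality, this has probability at most $2e^{-p_2\epsilon/2}$.

It follows that all queries lie in $\Omega_v$, and the output has $r>1-\epsilon$, with probability at least

$$1-Te^{-qp/8}-2(T+1)e^{-p_2\epsilon/2}.$$

This is at least $1/2$ when $p\ge Cq^{-5/4}\log(2T)$ and $C$ is large. Fix a vector $v$ for which the event has probability at least $1/2$.

On that event, induction over the queries shows that the run on $f_v$ is identical to the run on $f_\circ$. At the output, Lemma 6 gives $\|\nabla f_v\|\ge\epsilon$. Also $f_v\ge0$ there, because $h(r)=0$, and so $f_v-f_v^\star\ge1/2$.

**Scaling.** Rescaling preserves zero coordinates, so the argument applies to $\ell(w)=\frac{LD^2}{L_0}f_v(w/D)$. This loss is $L$-smooth and has $\|w^\star\|\le D$. It satisfies Assumption 2 and (PL) with constant $L\sqrt q/(2304L_0)$, which is at least $\mu$ when $q\ge(2304L_0)^2\kappa^{-2}$. Finally,

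$$\mathbb E\|\nabla\ell(\hat w)\|^2\ge\frac{L^2D^2\sqrt q}{128L_0^2},\qquad\mathbb E\,\ell(\hat w)-\ell^\star\ge\frac{LD^2}{4L_0}.\qquad∎$$
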